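# A tight lower bound for pure feasibility tests in the dial-a-ride problem of Hunsaker and Savelsbergh

Claude

*Autonomous unpublished manuscript*

**Abstract**

Firat and Woeginger [Operations Research Letters 39, 2011] test a dial-a-ride route with arbitrary ride time bounds for feasibility in linear time. We show that *pure* tests cannot achieve this. A pure test is a sequence of additions and minima that depends only on the route, and that never adds two values which both depend on opening times of time windows. For $n$ requests and at most $Q\le n$ items on board, the best pure test needs $\Theta(n\,\alpha(Q))$ operations in the worst case, where $\alpha$ is the inverse Ackermann function. Likewise, $(\min,+)$ circuits for a single distance in an $n$-vertex weighted interval graph have worst-case size $\Theta(n\,\alpha(n))$.

*Keywords:* Dial-a-ride; feasibility check; interval graph; $(\min,+)$ circuit; lower bound.

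## 1 Introduction

A heuristic for a dial-a-ride problem must decide again and again whether a given route can be scheduled. We study this question in the model of Hunsaker & Savelsbergh [9], in the form given to it by Firat & Woeginger [7].

A *route* is a sequence of $2n+1$ events: the dispatch of the vehicle, followed by the pickups and deliveries of $n$ items. Let $\mathcal P$ be the set of pickup and delivery pairs $(i,j)$. The *load* of the route is the largest number of items on board at the same time. A schedule assigns to event $i$ an arrival time $A_i$, a service time $E_i$ and a departure time $D_i$, where $A_i\le E_i\le D_i$ and $E_1=D_1$. It is feasible if it meets the following conditions.

**Time windows:** $a_i\le E_i\le b_i$, for given numbers $a_i\le b_i$.

**Riding times:** $A_{i+1}=D_i+\gamma_i$, and $E_j-E_i\le\delta_{i,j}$ for $(i,j)\in\mathcal P$, for given $\gamma_i\ge0$ and $\delta_{i,j}>0$.

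**Waiting times:** $D_i-A_i\le\omega_i$ for $i\ge2$, for given $\omega_i\ge0$.

The test proposed in [9] makes three passes over the route. It turned out to be incorrect, and was repaired in $O(n^2)$ time by Tang, Kong, Lau & Ip [14] and in $O(n\log n)$ time by Haugland & Ho [8]. Firat & Woeginger [7] restored linear time by a reduction to shortest paths in interval graphs. They rely on an algorithm of Atallah, Chen & Lee [2] that branches on comparisons between path lengths. Could a cleverer system of plain recursions for earliest and latest times have done the job?

A *$(\min,+)$ circuit* is a fixed sequence of *gates*, each of which takes the minimum or the sum of two earlier values. Its *size* is the number of gates. This is the standard model of pure dynamic programming [10, 11]. A *pure test* for a route is such a circuit with three properties.

- Its inputs are real constants and the numbers $-a_i$, $b_i$, $\pm\gamma_i$, $\delta_{i,j}$, $\omega_i$.
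- Its output is non-negative if and only if a feasible schedule exists.
- No addition has two operands that are both computed from some of the inputs $-a_i$.

Updates of latest times such as $y_j:=\min\{y_j,y_i+\delta_{i,j}\}$ fit this model. After a change of sign, so do updates of earliest times such as $x_{i+1}:=\max\{x_{i+1},x_i+\gamma_i\}$, and so do the checks $x_i\le y_i$. A pure test may use any auxiliary quantities, and the time for designing it from the route is not counted.

The closest earlier lower bounds are of two kinds. First, Tarjan [15] and Chazelle & Rosenberg [4] prove inverse Ackermann bounds for computing many prescribed conjunctions or range sums. There every output must combine exactly the prescribed inputs. Our circuits have one output, and they may take any number of superfluous walks into account. Secondly, Eppstein [6] bounds non-adaptive sequences of arc relaxations, and Jukna & Schnitger [12] bound $(\min,+)$ switching networks for walks with a prescribed number of arcs. These results concern general graphs and more restricted computations. Jukna & Seiwert [13] separate pure dynamic programming from greedy algorithms for spanning trees. We know of no earlier superlinear bound for interval graphs or for the dial-a-ride test.

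**Contribution of this note.** We show that the best pure test for a route with $n$ items and load at most $Q\le n$ has worst-case size $\Theta(n\,\alpha(Q))$. In particular, no bounded number of passes with a bounded number of pure steps per event is correct on all routes. We first turn a circuit for an interval graph into an acyclic routing network (Sections 3 and 4). We then construct intervals for which these networks must be large (Sections 5 and 6). Section 7 transfers the bound to routes, and Section 8 gives a matching test.

## 2 Preliminaries

As in [5], let $\Phi_0(x)=x+1$, and let $\Phi_{k+1}(x)$ be the $(x+1)$-fold iterate of $\Phi_k$ at $x$. Put $\alpha(x)=\min\{k\ge1:\Phi_k(1)\ge x\}$. For $x\ge1$ the value $\Phi_k(x)$ is monotone in $k$ and $x$. Moreover $\Phi_2(x)\ge x^2$, $\Phi_k(x+1)\le\Phi_{k+1}(x)$, and $\alpha(2x)\le\alpha(x)+O(1)$.

Let $\mathcal I$ be a finite family of intervals $I=[l(I),r(I)]$ of positive length whose union is an interval, say $[0,1]$. The endpoints cut $[0,1]$ into open *segments*. A *cover* is a subfamily that covers all segments. For weights $w_I\ge0$, let $\mathrm{cov}(w)$ be the least weight of a cover. This is the distance from $[0,0]$ to $[1,1]$ in the vertex-weighted interval graph, which is the quantity computed in [7]. Let $\mathrm{size}(\mathcal I)$ be the least size of a $(\min,+)$ circuit that computes $\mathrm{cov}(w)$, for all $w\ge0$, from the weights and real constants.

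We use the standard machinery of terms and parse trees [10, 11]. All constants may be assumed to be $0$: evaluate the circuit at $\lambda w$, divide by $\lambda$, and let $\lambda\to\infty$. Every input and gate has a set of *terms*, which are multisets of intervals. The input $w_I$ has the term $\{I\}$, and $0$ has the empty term. A minimum has the terms of both operands. An addition has all sums of one term of each operand. The value of a gate is the least weight of its terms.

Every output term covers all segments, as one sees by giving weight $0$ to its intervals and weight $1$ to the others. Every inclusion-minimal cover $P$ is an output term, as one sees by giving weight $1$ to its intervals and weight $|P|+1$ to the others.

For each minimal cover $P$ we fix a *parse tree*, that is, a derivation of the term $P$. Its root is the output, a minimum node has one child, and an addition node has two. Each node carries the set $S\subseteq P$ of intervals at the leaves below it.

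For an input or gate $g$, let $X(g)$ be the set of segments covered by every term of $g$. An addition takes the union of these sets, and a minimum takes their intersection. If $g$ occurs at a node that carries $S$, then

$$S\text{ covers all segments in }X(g),\quad\text{and}\quad P\setminus S\text{ covers all other segments.}\tag{1}$$

The first part holds because $S$ is a term of $g$. The second holds because every term of $g$ combines with $P\setminus S$ into an output term.

## 3 Linked intervals

In a *linked system*, every interval $I$ has a left *zone* $Z^-(I)\ni l(I)$ and a right zone $Z^+(I)\ni r(I)$. A zone is an open interval or a single point. Certain ordered pairs of intervals are declared *links*. We require the following.

- **(Z1)** Every link $(I,J)$ satisfies $l(J)\le r(I)$, and its *overlap* $[l(J),r(I)]$ lies in $Z^+(I)\cap Z^-(J)$.
- **(Z2)** The distance between the two zones of an interval exceeds the length of either zone.
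- **(Z3)** If the left zones of $I$ and $J$ meet, and their right zones meet as well, then $I=J$.

A *chain* is a sequence $P=(I_1,\dots,I_h)$ with $h\ge2$, $l(I_1)=0$ and $r(I_h)=1$, in which consecutive intervals form links. Its overlaps $O_1,\dots,O_{h-1}$ appear from left to right. By (Z2), the distance between two consecutive overlaps exceeds the length of either. Each $I_j$ has a non-empty *private part* outside the overlaps, so every chain is a minimal cover.

A *run* of a set $S\subseteq P$ is a maximal sequence of consecutive intervals of $P$ that lie in $S$. It is *inner* if it contains neither $I_1$ nor $I_h$. An inner run of length one is a *single*. An addition node *fuses* a link of $P$ if one interval of the link is a single of one child, and the other is a single of the other child. Induction along the parse tree gives:

$$\text{If no node at or below }u\text{ fuses a link, then all inner runs at }u\text{ are singles.}\tag{2}$$

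For a set $B$ of links, a chain is *$B$-free* if it uses no link of $B$.

**Lemma 1** *Let a circuit of size $s$ compute $\mathrm{cov}$ for a linked system. Then there is a set $B$ of at most $2s$ links, whose intervals avoid $0$ and $1$, such that the parse tree of a $B$-free chain never fuses a link.*

*Proof.* In every parse tree of a chain that has a fusing node, select a lowest such node. Fix an addition gate $g=g_1+g_2$, and consider only the chains whose selected node is an occurrence of $g$. It suffices to find at most two fused links such that each of these chains uses one of them.

Give an interval of such a chain color $1$ or $2$ if it is carried by the first or the second child of the selected node, and color $0$ otherwise. By (2), all inner runs of colors $1$ and $2$ are singles. Give a segment color $1$ if it lies in $X(g_1)$, color $2$ if it lies in $X(g_2)\setminus X(g_1)$, and color $0$ otherwise. The coloring of the segments is the same for all our chains. By (1), each chain covers each segment by an interval of the segment's color.

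Call the point between two adjacent segments of different colors a *break*. Call an overlap *mixed* if its two intervals have different colors. In each chain, every break lies in a mixed overlap, and every mixed overlap contains a break.

Let $e=(I,J)$ be fused at the selected node of one of our chains. Let $[x,y]$ and $[x',y']$ be the maximal monochromatic stretches around the private parts of $I$ and $J$. Their ends are breaks that lie in the corresponding zones of $I$ and $J$, and
$$x<l(J)\le y\le x'\le r(I)<y'.$$
We call $[x,y']$ the *span* of $e$.

*Claim. Each of our chains $P'$ either uses $e$, or has an overlap that contains the span of $e$.*

Suppose that $x$ and $y$ lie in different overlaps of $P'$. The intervals between these overlaps form an inner run of the color of $I$. This run is a single with $x$ in its left zone and $y$ in its right zone, so it equals $I$ by (Z3). The same reasoning applies to $x'$, $y'$ and $J$.

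Now let $O$ be the overlap of $P'$ that contains $y$. If $x\notin O$, then $O$ is the right overlap of $I$ in $P'$ and ends at $r(I)$. Hence $x'\in O$ and $y'\notin O$, so $J$ follows $I$ in $P'$.

If $x\in O$, then $|O|\ge y-x>x'-y$ by (Z1) and (Z2). The next overlap is more than $|O|$ away, so the break $x'$ lies in $O$. If $y'$ were outside $O$, then $O$ would be the left overlap of $J$ and would start at $l(J)>x$. Hence $y'\in O$, and the claim is proved.

Let $\mu$ be the midpoint between the first and the last break. Each of our chains has at least three mixed overlaps. The last one contains the last break, and its distance from the first break exceeds its length. Hence it lies strictly to the right of $\mu$.

Among the fused links whose span starts to the left of $\mu$, if there are any, choose $e^*$ whose span ends furthest to the right. Let $P'$ be a chain with a fused link $e'$ of this kind, and suppose that $P'$ does not use $e^*$. Then the span of $e^*$ lies in an overlap $O$ of $P'$, whose two intervals must have the colors $1$ and $2$. There are three cases.

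- Both intervals are singles. Then they form a fused link whose span extends beyond $O$ on both sides. This contradicts the choice of $e^*$.
- The left interval is not a single. Then its run contains the first interval of $P'$, so $O$ is the first mixed overlap. The span of $e'$ ends to the right of $O$, which again contradicts the choice of $e^*$.
- The right interval is not a single. Then $O$ is the last mixed overlap and lies to the right of $\mu$, so it cannot contain the span of $e^*$.

Hence $P'$ uses $e^*$. Symmetrically, one link serves all chains with a span that ends to the right of $\mu$. Every span is of at least one of these two kinds. □

## 4 From circuits to networks

On a $B$-free chain, the initial and the final run can only grow by one interval at a time until the chain is complete. We record this growth in a *network*, by which we mean a directed graph in which every vertex has a real *position*.

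A path *serves* a link $(I,J)$ if it starts at position $r(I)$, ends at position $l(J)$, and has all its positions in the overlap. A link is *live* if it lies on a $B$-free chain and its intervals avoid $0$ and $1$.

**Lemma 2** *In the situation of Lemma 1, there is a network with at most $32s$ arcs in which every live link $e$ is served by a path $\pi(e)$, with the following property. If live links $e$ and $e'$ occur in this order on a $B$-free chain, then no walk leads from a vertex of $\pi(e')$ to a vertex of $\pi(e)$.*

*Proof.* Every input or gate $g$ gets two vertices. Vertex $g^+$ is placed at the left end of the first segment outside $X(g)$, and $g^-$ at the right end of the last such segment. If there is no such segment, the positions are arbitrary.

For every operand $g'$ of a gate $g$ we create the arcs $g'^+\to g^+$ and $g^-\to g'^-$. For every addition $g_1+g_2$ we create the four arcs from $\{g_1^+,g_2^+\}$ to $\{g_1^-,g_2^-\}$. This network is acyclic and has at most $8s$ arcs.

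Let $P=(I_1,\dots,I_h)$ be a $B$-free chain. Consider a node of its parse tree, with input or gate $g$, and let $1\le j<h$. By (1), if $I_1,\dots,I_j$ is a run at this node, then $g^+$ lies in $O_j$. Similarly, if $I_{j+1},\dots,I_h$ is a run, then $g^-$ lies in $O_j$.

Let $u$ be the lowest node that carries all of $P$; it is an addition. Follow the $+$ vertices from the leaf $I_1$ up to a child of $u$. Then move to the $-$ vertex of the child that carries $I_h$, and descend to the leaf $I_h$. This path leads from $O_1$ to $O_{h-1}$, and the index of the overlap never decreases.

The intervals passed in one step are singles of the two children of some addition node, by (2). Two consecutive ones would form a fused link. So every arc of the path stays in one overlap or leads from some $O_{j-1}$ to $O_j$.

By (Z3), an arc leads from $Z^-(I)$ to $Z^+(I)$ for at most one interval $I$. Parallel to every such arc we add a path of three arcs, through two new vertices at $l(I)$ and $r(I)$. We call its middle arc an *$I$-arc*. The network remains acyclic and has at most $32s$ arcs. Number its vertices in topological order.

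Consider an initial piece $(I_1,\dots,I_j)$ of a $B$-free chain, where $2\le j<h$. A *trace* of this piece is a path that consists of an $I_2$-arc, ..., an $I_j$-arc, joined by paths that serve the links between these intervals. We have just shown that traces exist. The *time* of the piece is the least number of the tail of the last arc, over all its traces. Let $T(I)$ be the largest time of a piece that ends with $I$. (Choosing the piece that is finished last resembles the adversary in [6].)

Let $e=(I,J)$ be live. Take a piece of time $T(I)$ that ends with $I$, and append $J$. The result is again an initial piece of a $B$-free chain, so its time is at most $T(J)$. In a trace that attains this time, let $\pi(e)$ be the part between the $I$-arc and the $J$-arc. The tail of that $I$-arc has number at least $T(I)$. Hence all vertices of $\pi(e)$ have numbers in $(T(I),T(J)]$.

In particular, $T$ increases along the inner intervals of a $B$-free chain. If $e$ occurs before $e'$, then every vertex of $\pi(e')$ has a larger number than every vertex of $\pi(e)$. □

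## 5 A recursive construction

We now construct links that are expensive to serve. The double recursion is modeled on those in [4, 15]. The new ingredient is the use of two copies per block: a path cannot share arcs with both copies without violating the order in Lemma 2.

Fix an integer $t\ge1$. A *pattern* has distinct points of three kinds, called *left anchors*, *cells* and *right anchors*. A *thread* $f$ consists of a left anchor $x_f$, a cell $p_f$, a right anchor $z_f$, and an open interval $Z_f\ni p_f$ between the two anchors. It contributes two intervals:

- $I_f=[x_f,p_f]$, with zones $\{x_f\}$ and $Z_f$;
- $J_f=[p_f,z_f]$, with zones $Z_f$ and $\{z_f\}$.

All links will have the form $(I_f,J_{f'})$ with $p_{f'}<p_f$. We define patterns $\mathcal M(i,k)$ in which every cell belongs to $k$ threads and every anchor to $t$ threads.

The pattern $\mathcal M(i,0)$ consists of $t$ cells and nothing else. The pattern $\mathcal M(0,k)$ has $k$ left anchors, $t$ cells and $k$ right anchors, placed in this order at consecutive integers. For each $j\le k$ and each cell $p$, one thread joins the $j$th left anchor, the cell $p$ and the $j$th right anchor. Its zone is $(p-\frac14,p+\frac14)$. There are no links.

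Now let $i,k\ge1$. Let $c$ be the number of cells of the *inner* pattern $\mathcal M(i,k-1)$. Start from the *outer* pattern $\mathcal M(i-1,2c)$, and replace each of its cells $p$ by a *block* $(p-\varepsilon,p+\varepsilon)$ as follows.

1. Put a scaled copy of the inner pattern into $(p-\varepsilon,p)$, and another into $(p,p+\varepsilon)$.
2. Move the $2c$ outer threads of $p$ to the $2c$ cells of these copies, one to each cell. They keep their anchors, zones and links.
3. Match the $c$ threads moved to the right copy with the $c$ threads moved to the left copy. For each matched pair, with $f$ on the right and $f'$ on the left, create the *new* link $(I_f,J_{f'})$.

We choose $\varepsilon$ so small that the blocks are disjoint and contain no outer anchor. We also make sure that every outer zone containing a cell $p$ contains its block, and that no block meets both zones of an outer interval.

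Then (Z1) and (Z2) are preserved. So is (Z3), since outer zones do not change, different copies are disjoint, and both zones of an inner interval lie in one block. Induction also gives the following facts.

- **(M1)** If $\mathcal M(i,k)$ has $m$ threads, then it has $im/2$ links. Every interval lies in at most $i$ links.
- **(M2)** The number of cells is a positive multiple of $t$.
- **(M3)** If $i\ge1$ or $t$ divides $k$, then the anchors split into *stations*. A station is a set of $t$ anchors of the same kind whose convex hull contains no other anchor and no cell.

We say that a link $(I,J)$ *precedes* a link $(I',J')$ if $r(J)<l(I')$. An arc of a network is *moving* if its two ends have different positions.

**Lemma 3** *Let $F$ be a set of links of $\mathcal M(i,k)$, each served by a path $\pi(e)$ in some network. Suppose that no walk leads from a vertex of $\pi(e')$ to a vertex of $\pi(e)$ whenever $e$ precedes $e'$. Then these paths together contain at least $|F|/2$ distinct moving arcs.*

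*Proof.* We follow the recursion. In the base cases $F$ is empty. Otherwise $F$ consists of inner, outer and new links.

The paths of the inner links of one copy stay in the half block of that copy. Induction yields half as many moving arcs as there are inner links in $F$, and each of these arcs has both ends in one block.

For the outer links, replace every position in a block by the center of the block. This map is monotone and fixes the outer anchors. Hence the paths satisfy the hypothesis for the outer pattern. Induction yields half as many moving arcs as there are outer links in $F$, and none of these arcs has both ends in one block.

Finally consider a new link $(I_f,J_{f'})$ in $F$. Its path stays in one block. The first moving arc starts at $p_f$ in the right copy, and the last one ends at $p_{f'}$ in the left copy. Suppose that these arcs lie on the paths of inner links $e'$ and $e$, respectively. Then $e'$ belongs to the right copy and $e$ to the left copy, so $e$ precedes $e'$. But our path leads from $\pi(e')$ to $\pi(e)$, a contradiction.

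So one of the two arcs has not been counted yet, and we charge the new link to it. Every cell is used by only one new link. Hence an arc is charged at most twice, once through each end. □

**Lemma 4** *The pattern $\mathcal M(t,1)$ has at most $\Phi_{4t+1}(1)$ threads.*

*Proof.* Let $C(i,k)$ be twice the number of cells of $\mathcal M(i,k)$. Then $C(i,0)=C(0,k)=2t$. For $i,k\ge1$ we have $C(i,k)=y\cdot C(i-1,y)$, where $y=C(i,k-1)\ge2t$.

We show $C(i,k)\le\Phi_{2i+2}(\max\{k,2t\})$ by induction on $i$. The case $i=0$ is clear. For $i\ge1$,
$$C(i,k)\le y\,\Phi_{2i}(y)\le\Phi_{2i}(\Phi_{2i}(y))\le\Phi_{2i+1}(y),$$
and $k$ applications of this inequality give the claim. The number of threads of $\mathcal M(t,1)$ equals its number of cells, which is at most $\Phi_{2t+2}(2t)\le\Phi_{4t+1}(1)$. □

## 6 More intervals

Let $m$ be the number of threads of $\mathcal M(t,1)$, and call its $tm/2$ links the *main* links. To combine Lemmas 2 and 3, we must join main links into chains in a way that survives the loss of $B$. This requirement resembles that of robust spanners [3]. Here, however, only pairs of consecutive intervals are forbidden, and linearly many intervals suffice.

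There are $M=2m/t^2\ge2$ stations. Take them, from left to right, as the nodes of height $0$ in a tree. Each further level arises by grouping eight consecutive nodes, possibly fewer in the last group, until a single root remains.

A node $v$ of height $j$ gets two sets $\mathrm{In}(v)$ and $\mathrm{Out}(v)$ of $t2^j$ new points each, which we call *ports*. We place them in depth-first order: first $\mathrm{In}(v)$, then everything that belongs to the children of $v$ (or the anchors of $v$, if $v$ is a station), and then $\mathrm{Out}(v)$. This is possible by (M3). After scaling, all points lie in $(0,1)$.

We add all intervals that lead

- from $0$ to $\mathrm{In}(\text{root})$, or from $\mathrm{Out}(\text{root})$ to $1$;
- from $\mathrm{In}(v)$ to $\mathrm{In}(v')$, or from $\mathrm{Out}(v')$ to $\mathrm{Out}(v)$, where $v'$ is a child of $v$;
- from $\mathrm{Out}(v)$ to $\mathrm{In}(v')$, where $v'$ is a later sibling of $v$;
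- from $\mathrm{In}(v)$ to a left anchor of $v$, or from a right anchor of $v$ to $\mathrm{Out}(v)$, where $v$ is a station.

The zones of these intervals are their endpoints. We also declare $(I,J)$ a link whenever $r(I)=l(J)$ is a port or an anchor. No added interval starts at a left anchor or ends at a right anchor, so (Z3) still holds.

The result is a linked system $\mathcal I_t$. Its number of intervals is
$$n_t=2m+\sum_{j=0}^{\lceil\log_8M\rceil}\lceil M/8^j\rceil\cdot O(t^24^j)=O(m).$$

**Lemma 5** *Let $B$ be a set of links of $\mathcal I_t$ whose intervals avoid $0$ and $1$. Then there is a set $F$ of at least $tm/2-4|B|$ live main links with the following property. If $e,e'\in F$ and $e$ precedes $e'$, then they occur in this order on a $B$-free chain.*

*Proof.* Choose one port from every set $\mathrm{In}(v)$ and $\mathrm{Out}(v)$, uniformly and independently. A link in $B$ is *active* if all ports among the endpoints of its intervals are chosen. The *anchors of a main link* $(I,J)$ are $l(I)$ and $r(J)$. An active link *spoils* main links according to the following rules.

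- A main link spoils itself.
- A link whose intervals meet at an anchor contains one interval of a thread. It spoils the at most $t$ main links that contain this interval. It is active with probability $1/t$.
- Suppose that the intervals meet at a port, and that one of the other two endpoints is an anchor. The remaining endpoint is then a port. The link spoils the at most $t^2$ main links with this anchor. It is active with probability at most $1/t^2$.
- Otherwise the link involves three ports from three different sets. Let the middle one belong to a node $v$ of height $j$. The link spoils the at most $8^jt^3$ main links with an anchor in the subtree of $v$. The other two ports belong to nodes of height at least $j-1$, so it is active with probability at most $4/(8^jt^3)$.

The expected number of spoiled links is at most $4|B|$. Fix a choice of ports that does not exceed this bound, and let $F$ consist of the unspoiled main links.

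From $0$ we reach a left anchor by descending through the chosen $\mathrm{In}$ ports. From a right anchor we reach $1$ by ascending through the chosen $\mathrm{Out}$ ports. A right anchor and a later left anchor lie in different stations. We join them by ascending to a child of their lowest common ancestor, crossing to a sibling, and descending.

These connections extend each $e\in F$, and each pair $e,e'$ as in the statement, to a chain. A link of $B$ on this chain would be active and would spoil $e$ or $e'$. □

**Theorem 6** *The families $\mathcal I_t$ satisfy $\mathrm{size}(\mathcal I_t)=\Omega(t\,n_t)$ and $\alpha(n_t)=O(t)$.*

*Proof.* Given a circuit of size $s$, take $B$ from Lemma 1 and $F$ from Lemma 5. The paths from Lemma 2 satisfy the hypothesis of Lemma 3. Therefore
$$tm/2-8s\le|F|\le64s,$$
so $s\ge tm/144$. Both statements now follow from $n_t=O(m)$ and Lemma 4. □

## 7 A lower bound for pure tests

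To obtain long routes with a small load, we put hard families side by side.

**Lemma 7** *Let $\mathcal I$ be a family in which no single interval is a cover. For $i=1,\dots,k$ place a copy of $\mathcal I$ on $[i-1,i]$, and add the interval $U_i=[i-1,i]$. The resulting family $\mathcal I'$ satisfies $\mathrm{size}(\mathcal I')\ge k\cdot\mathrm{size}(\mathcal I)/2$.*

*Proof.* Consider a circuit for $\mathcal I'$. An *$i$-tree* is the parse tree of a cover $P\cup\{U_j:j\ne i\}$, where $P$ is a minimal cover from the $i$th copy of $\mathcal I$. An input or gate $g$ is *$i$-split* if $X(g)$ contains some but not all segments of $[i-1,i]$.

By (1), nothing $i$-split occurs in a $j$-tree with $j\ne i$. Also by (1), a node of an $i$-tree is $i$-split exactly if it carries some but not all of $P$. Such a node is a weight of the $i$th copy, or it has an $i$-split child.

Let $G_i$ be the set of gates that occur in an $i$-tree with an $i$-split child. A minimum in $G_i$ is itself $i$-split. An addition in $G_i$ brings its $i$-split operand into every tree in which it occurs. Hence the sets $G_i$ are pairwise disjoint.

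Now keep only the gates in $G_i$ and the weights of the $i$th copy. All of these have segments of $[i-1,i]$ in their sets $X$. A missing operand is dropped at a minimum, and replaced by $0$ at an addition. An operand replaced by $0$ has an $i$-split sibling in some $i$-tree and is not $i$-split itself. So it carries nothing of $P$ there, and its set $X$ contains no segment of $[i-1,i]$.

By induction, every term of a gate $g\in G_i$ in the new circuit still covers the segments of $X(g)$ in $[i-1,i]$. Moreover, if a node of an $i$-tree has an $i$-split child and carries $S$, then $S\cap P$ is a term of its gate in the new circuit. This applies to the lowest node that carries all of $P$.

Hence the minimum over all $g\in G_i$ for which $X(g)$ contains every segment of $[i-1,i]$ computes $\mathrm{cov}$ for the copy. This gives $2|G_i|\ge\mathrm{size}(\mathcal I)$. □

**Lemma 8** *Let $\mathcal I$ consist of $n$ intervals, with every point in at most $Q$ of them. Then there is a route with $n$ items and load at most $Q$ for which every pure test has size at least $\mathrm{size}(\mathcal I)-n$.*

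*Proof.* Let the union of $\mathcal I$ be $[0,1]$. Every interval yields a pickup at its left end and a delivery at its right end. After the dispatch, the route lists these events from left to right, with pickups first in case of ties. Its load is at most $Q$.

Let $w>0$, $W=1+\sum_Iw_I$ and $0\le K\le W$. We choose the following data.

- All $\gamma_i$ are $0$, all $\omega_i$ are $W$, and the item of interval $I$ has ride time bound $w_I$.
- The dispatch and the pickups at $0$ have the window $[0,0]$.
- The deliveries at $1$ have the window $[K,W]$, and all other events have the window $[0,W]$.

This instance is feasible if and only if $K\le\mathrm{cov}(w)$. Indeed, along a minimal cover each item is picked up before the previous one is delivered. So in a feasible schedule $K$ is at most the weight of the cover. Conversely, if $K\le\mathrm{cov}(w)$, serve the events at $0$ at time $0$, and the events at $x>0$ at the time given by the least weight needed to cover $[0,x]$. With $D_i=E_i$ this schedule is feasible.

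Substitute these data into a pure test. Computing $W$ takes $n$ extra gates. No addition has two operands computed from $-K$, so the output has the form $\min\{f_0(w),f_1(w)-K\}$, where $f_0$ may be absent. We obtain a circuit for $f_1$ by replacing $-K$ by $0$, and by dropping the other operand of every minimum that has exactly one operand computed from $-K$.

The choice $K=\mathrm{cov}(w)$ shows $f_0(w)\ge0$ and $f_1(w)\ge\mathrm{cov}(w)$. Every larger $K\le W$ gives an infeasible instance, and thus $f_1(w)<K$. Hence $f_1=\mathrm{cov}$ for $w>0$, and by continuity for $w\ge0$. □

## 8 A matching pure test

The upper bound rests on a classical result on range queries.

**Proposition 9** *(Yao [16], Alon & Schieber [1]) For any sequence of $N$ variables and any $N$ ranges of consecutive variables, there is a circuit of $O(N\alpha(N))$ minimum gates that computes the minimum of every range.* □

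Since this circuit only takes minima, the output for a range is computed from the variables of that range alone.

**Lemma 10** *Every route with $n$ items and load at most $Q\le n$ has a pure test of size $O(n\,\alpha(Q))$.*

*Proof.* As in [7], subtract $\Gamma_i=\gamma_1+\dots+\gamma_{i-1}$ from the times of event $i$. Then $D_i$ and $A_{i+1}$ become the same variable. We may also assume $D_{2n+1}=E_{2n+1}$.

This leaves variables $v_1\le\dots\le v_{4n}$. Those that represent service times have bounds $a_i-\Gamma_i$ and $b_i-\Gamma_i$. The ride and waiting bounds take the form $v_{r(I)}-v_{l(I)}\le w_I$ for $3n$ intervals $I$, where $w_I$ is $\delta_{i,j}+\Gamma_i-\Gamma_j$ or $\omega_i$.

If some $w_I$ is negative, the instance is infeasible. Otherwise the system without its lower bounds has a greatest solution $y$, and the instance is feasible exactly if $y$ satisfies the lower bounds. The value $y_k$ is the distance from a source to vertex $k$ in the usual constraint graph [5]. This graph has an arc from the source for each upper bound, an arc $l(I)\to r(I)$ of weight $w_I$ for each interval, and arcs $k+1\to k$ of weight $0$.

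Cut the indices into pieces of $Q$ consecutive indices, the last piece possibly shorter. Each piece meets $O(Q)$ intervals. Let $\Lambda(J)$ be the list of intervals that meet the piece containing $l(J)$, sorted by right endpoints. Let $u_k$ be the least upper bound given for any of $v_k,\dots,v_{4n}$. We claim that $y$ is given by
$$f(J)=w_J+\min\bigl(\{u_{l(J)}\}\cup\{f(I):I\in\Lambda(J),\ l(J)\le r(I)<r(J)\}\bigr),\tag{3}$$
$$y_k=\min\bigl(\{u_k\}\cup\{f(I):r(I)\ge k\}\bigr).\tag{4}$$
Every candidate in (4) is the length of a walk from the source to $k$. Conversely, consecutive interval arcs $I,J$ on a simple path satisfy $l(I)<l(J)\le r(I)<r(J)$. So $I$ lies in $\Lambda(J)$, and every simple path is accounted for.

The minimum in (3) runs over a range of the list $\Lambda(J)$. Proposition 9 handles all ranges of one piece with $O(Q\,\alpha(Q))$ gates. The combined circuit is acyclic, because $f(J)$ is computed only from values $f(I)$ with $r(I)<r(J)$. The numbers $\pm\Gamma_i$, $w_I$, $u_k$ and $y_k$ take $O(n)$ further gates.

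The output is the minimum of all $w_I$ and all $y_k+\Gamma_i-a_i$, where $v_k$ represents $E_i$. The inputs $-a_i$ enter only in this last step, so the test is pure. □

We can now state the main result.

**Theorem 11** *Let $1\le Q\le n$. Over all routes with $n$ items and load at most $Q$, the worst-case size of a smallest pure test is $\Theta(n\,\alpha(Q))$. Over all families $\mathcal I$ of $n$ intervals, the worst-case value of $\mathrm{size}(\mathcal I)$ is $\Theta(n\,\alpha(n))$.*

*Proof.* Lemma 10 gives the first upper bound, and together with Lemma 8 it gives the second.

Every pure test must read $b_2,\dots,b_{2n+1}$, and so has size at least $n$. This settles the first lower bound if $Q<2n_1+2$.

Otherwise let $t$ be the largest integer with $2n_t+2\le Q$; it exists since $n_t\ge t$. Then $Q<2n_{t+1}+2$, so $\alpha(Q)=O(t)$ by Theorem 6. Apply Lemma 7 to $\lfloor n/(n_t+1)\rfloor$ copies of $\mathcal I_t$. Append consecutive unit intervals on the right until there are $n$ intervals. This does not decrease the circuit size, as their weights can be set to $0$.

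Every point lies in at most $Q$ intervals of the resulting family. By Theorem 6 and Lemma 7, its circuits have size $\Omega(tn)=\Omega(n\,\alpha(Q))$. For $Q=n$ this is the second lower bound. By Lemma 8, a pure test of size $s$ for the corresponding route satisfies $2s\ge s+n=\Omega(n\,\alpha(Q))$. □

## 9 Final remarks

The factor $\alpha(Q)$ is harmless in practice, so the content of Theorem 11 is structural. Pure tests have linear worst-case size exactly when the load is bounded, whereas the branching algorithm of [7] is linear for every load. The waiting bounds never bind in our hard instances, so the same bound holds without them.

We leave three questions open. First, our instances use independent ride time bounds, as allowed in [7]. We do not know whether the lower bound holds for the distance-proportional bounds of [9]. Secondly, the condition on the inputs $-a_i$ is used only in Lemma 8. The bound for interval graphs needs no such condition, and it may be dispensable for feasibility tests as well. Thirdly, our proof does not cover circuits that freely mix minimum, maximum and addition.
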